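# Condorcet's Jury Theorem with a Live Tally

Claude

*Autonomous unpublished manuscript*

## Abstract

In the abstention model of Ghalme and Meir, voters estimate their pivotality from the expected turnout $n$ and the expected margin $m$. This can sustain non-trivial equilibria, with high turnout and a near tie. We ask how often the running tally can be published before these equilibria disappear. The $N$ voters vote in a fixed order, in batches of size $b$, and update their expectations after each batch. Candidate $B$ has more zero-cost supporters, while $A$ leads at some higher level of participation.

For every fixed $b$ and every weakly vanishing pivotality model, all equilibria become trivial as $N$ grows, and $B$ wins with probability tending to one. For the polynomial model $\min\{q,m^{-\alpha}n^{-\beta}\}$ with $\beta<\alpha$, we determine the batch size at which non-trivial equilibria return, up to an additive constant. It is
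$$\frac1J\Big(\frac\beta\alpha\ln N-\frac12\ln\ln N\Big),$$
where $J$ is an explicit function of the cost distribution. If the support functions are smooth and cross once, transversally, then above this size, and for $b\le N^{o(1)}$, some equilibrium elects $A$ with probability tending to one.

## 1 Introduction

Suppose that $N$ people choose between $A$ and $B$, and that each independently prefers $A$ with a fixed probability above one half. By Condorcet's Jury Theorem, a large electorate almost always elects $A$. Voting costs can overturn this conclusion. If only those who vote for free turn out, as the paradox of voting suggests [Dow57], then the candidate with more such *core* supporters wins, and this may be $B$.

Ghalme and Meir [GM24] show how heuristic voters escape the paradox. If people feel pivotal whenever they expect a close race, then a close race with high turnout is self-fulfilling. In their model the voters in an election act simultaneously. Many online votes, in contrast, display the count while voting is open [YAB24].

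We ask three questions. (1) Do the high-turnout equilibria survive a live tally? (2) If not, how many voters must be allowed to vote between consecutive updates? (3) Who wins once these equilibria return?

**Perceived pivotality.** The closest work is [GM24] and its sequel [MG25]. They locate the non-trivial equilibria near *pivot points*, the cost thresholds at which both candidates have equal support. Under the polynomial model, the leader's win probability at such an equilibrium tends to one exactly when $\alpha>2\beta$. They also establish that some of these equilibria are stable under small perturbations of the threshold. The two-round procedure of [GM24] uses small samples of voters and does not involve a running tally.

**Sequential voting.** In symmetric binary elections without costs, symmetric equilibria of the simultaneous game remain equilibria under sequential voting [DP00]. With costs, timing matters [Bat05]. Gersbach, Mamageishvili and Tejada [GMT17] show that a large published lead from a subsidized first round deters all second-round voters. Other two-period models disclose interim turnout [MT23], or let voters choose when to vote [YAB24]. These works concern fully rational voters. The collapse we find needs no actual lead, since it is already complete at the tally 0–0.

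**Selection by contagion.** The idea that behavior forced in extreme states can spread until a single outcome remains is well known from global games [CvD93] and dynamic coordination games [BFP01]. Related selection by noise occurs in mean-field games [DFT20]. Our negative result is an argument of this kind, in which the only noise is the sampling of voters.

**Contributions.** We assume throughout that $B$ has the larger core and that $A$ leads at some higher cost threshold.

- Theorem 1 shows that frequent announcements eliminate *every* non-trivial equilibrium, under *every* weakly vanishing pivotality model.
- Theorem 2 determines the critical batch size up to an additive constant, for polynomial models with $\beta<\alpha$.
- Theorem 3 adds the assumptions of smooth support functions, a single transversal pivot point and $b\le N^{o(1)}$. It shows that $A$'s best equilibrium win probability then jumps from $o(1)$ to $1-o(1)$ at the critical size.

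The intuition is as follows. A landslide has size proportional to $N$, so even a small chance of one makes the *expected* margin look large. If one unlucky batch can lead to a tally at which voters give up, then voters give up one batch earlier, and this reasoning spreads back to the start. It stops only when unlucky batches are rare enough.

## 2 Model

We first recall the model of [GM24]. Each voter independently draws a preferred candidate and a voting cost in $[0,1]$.

**Support functions.** For $T\in\{A,B\}$, let $s_T(c)$ be the probability that a voter prefers $T$ and has cost at most $c$. These functions are continuous and non-decreasing, with $s_A(1)+s_B(1)=1$. Write
$$s=s_A+s_B,\qquad \Delta=s_A-s_B .$$
Under a *threshold* $c$, a voter votes for her candidate if her cost is at most $c$, and abstains otherwise. Her ballot $\xi$ equals $1,-1,0$ with probabilities $s_A(c),\,s_B(c),\,1-s(c)$. We call its mean $\Delta(c)$ her *drift*.

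**Perceived pivotality.** A perceived pivotality model (PPM) is a continuous function $p(n,m)$, non-increasing in both arguments, with values in $[0,q]$ for some $q\le1$. It is *weakly vanishing* if $p(n,m)\to0$ as $n\to\infty$ for each $m>0$. The main example is the *polynomial PPM*
$$p(n,m)=\min\{q,\,m^{-\alpha}n^{-\beta}\},\qquad \alpha,\beta>0 .$$

An *issue* is a triple $(s_A,s_B,p)$. All issues in this paper are *contested*, meaning that
$$\Delta(0)<0<\max_{c\le q}\Delta(c).$$
We think of $A$ as the popular candidate, who needs voters from outside the core in order to win.

### 2.1 Elections with a Running Tally

The voters are divided, independently of their types, into $R=N/b$ consecutive batches of size $b$. We assume that $b$ divides $N$, and take limits along sequences of such pairs with $N\to\infty$. Both vote counts are announced after each batch.

A *history* $h$ is a sequence of announcements, and its *children* are the histories one batch later. The empty history is the *root*. We use the following notation at a history $h$.

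| Symbol | Meaning |
|---|---|
| $r$ and $t=rb$ | the numbers of remaining batches and voters |
| $D$ and $V$ | $A$'s current lead and the number of votes cast |
| $\bar D$ and $\bar V$ | the final lead and the final number of votes |
| $F=\mathbb E[\bar D\mid h]$ and $n=\mathbb E[\bar V\mid h]$ | the *forecasts* |

A profile assigns a threshold $c(h)$ to every non-terminal history. Forecasts are computed by running the profile from $h$. They are martingales and satisfy $|F|\le n\le N$.

**Definition 1 (Equilibrium).** A profile is an equilibrium if $c(h)=p(n,|F|/n)$ at every non-terminal history.

For $b=N$ this is exactly the election equilibrium of [GM24]. Equilibria exist by backward induction: once later thresholds are fixed, the right-hand side is a continuous self-map of $[0,q]$ in the variable $c(h)$. We write $\mathbb{WP}_A=\Pr(\bar D>0)$.

**Trivial equilibria.** A sequence of equilibria is *trivial* if the largest threshold used during the election tends to $0$ in probability. In that case $\bar V/N\to s(0)$ and $\bar D/N\to\Delta(0)$ in probability, so $\mathbb{WP}_A\to0$.

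**Concentration.** Let $d_i$ be the drift of voter $i$. Conditionally on earlier ballots, $\mathbb E e^{\lambda(\xi_i-d_i)}\le e^{\lambda^2/2}$ for every real $\lambda$ [Hoe63]. The maximal inequality for supermartingales then gives two bounds. For deterministic weights $w_i$,
$$\Pr\Big(\max_j\Big|\sum_{i\le j}w_i(\xi_i-d_i)\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_i w_i^2}\Big).\tag{1}$$
If all drifts are at most $-\mu<0$, then $\mathbb E e^{\mu(\xi_i+\mu/2)}\le1$ conditionally, and so
$$\Pr\Big(\max_j\sum_{i\le j}(\xi_i+\mu/2)\ge x\Big)\le e^{-\mu x}.\tag{2}$$

### 2.2 Upsets in a Single Batch

Let $S$ be the sum of the $b$ ballots in a batch. For $c\le q$ with $\Delta(c)\ge0$, define
$$J(c)=-\ln\Big(1-\big(\sqrt{s_A(c)}-\sqrt{s_B(c)}\big)^2\Big),\qquad \lambda(c)=\frac12\ln\frac{s_A(c)}{s_B(c)} .$$
Then $\mathbb E_c e^{-\lambda(c)\xi}=e^{-J(c)}$. Let $c^\circ$ maximize $J(c)$ over these thresholds, and put
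$$J=J(c^\circ)>0,\qquad \pi_b=\frac{e^{-Jb}}{\sqrt b}.$$

**Lemma 1.** There are constants $a\in(0,1]$ and $C_0$, depending only on $s_A,s_B,q$, such that for every $b\ge1$:

(a) $\Pr_c(S\le j)\ge\min\{1,\,a(j+2)^2\pi_b\}$ for all $c\le q$ and all integers $j\ge-1$;

(b) $\Pr_{c^\circ}(S\le0)\le C_0\pi_b$.

That is, up to constants, $\pi_b$ is the smallest attainable probability that $B$ carries a batch. The proof, in the Appendix, is the classical tilting argument [BR60]. The exponent $J(c)$ is the multinomial counterpart of Myerson's magnitude of a tie [Mye00].

## 3 Equilibrium Limits under Frequent Announcements

Fix $c_0,\mu\in(0,1)$ such that $\Delta\le-\mu$ on $[0,c_0]$. Call $W=W_N\ge1/\mu$ a *window* if $p(n,x/n)\le c_0$ whenever $W\le x\le n\le N$. In any equilibrium,
$$|F|\ge W\quad\Longrightarrow\quad\text{the current drift is at most }-\mu.\tag{3}$$
Every weakly vanishing PPM has windows $W_N=o(N)$, because $p(n,x/n)\le p(\varepsilon N,\varepsilon)$ when $\varepsilon N\le x\le n\le N$.

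**Theorem 1.** Consider a contested issue with a weakly vanishing PPM and windows $W_N=o(N)$. There is a constant $K_1$ such that, if $\pi_b\ge K_1W_N/N$ for all large $N$, then every sequence of equilibria is trivial and satisfies $\mathbb{WP}_A\le e^{-\Omega(N/b)}$. In particular, this holds for every fixed $b$.

Fix an equilibrium. We first bound how favorable to $A$ the forecast can be.

**Lemma 2.** If $D\le\mu t/2$, then $F\le2W$.

*Proof.* We show by backward induction that, at every history,
$$F\le W+\mu^{-1}e^{\mu(D-\mu t/2)}.$$
At a terminal history this follows from $F=D$ and $x\le e^x$. Elsewhere it is immediate if $F\le W$. If $F>W$, then (3) gives $\mathbb Ee^{\mu(S+\mu b/2)}\le1$, and we average the bound over the children. The lemma follows since $W\ge1/\mu$. ∎

Next, set
$$v=\frac\mu4,\qquad a_0=\mu(1-e^{-\mu/2}),\qquad r_0=\frac{3W}{a\,a_0\,v\,b\,\pi_b},$$
and call a history *lost* if
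$$D\le\ell(r):=-W-b+vr-2\sqrt{r_0r}.$$
Near the end of the election, being lost requires a deficit for $A$. When enough batches remain, $\ell(r)$ is positive and even a tied tally is lost.

**Lemma 3.** At every lost history, $F\le-W$.

*Proof.* Let $G=2W-F$. A lost history has $D\le vr$, and each of its children has lead at most $vr-W\le v(r-1)$. By Lemma 2, $G\ge0$ at lost histories and at their children.

We use induction on $r$. The case $r=0$ is immediate. Let $r\ge1$, and assume the claim whenever fewer than $r$ batches remain.

*Step 1: a lost history with $r-1$ batches left has $G\ge a_0vrb$.* Run the election from this history, stopping at the end or at the first history that is not lost. Until the stop, all drifts are at most $-\mu$, by induction and (3). For the next estimate only, draw any ballots after the stop at threshold $0$.

Let $E$ be the event that all partial sums of $\xi_i+\mu/2$ are non-positive. The first ballot, if there is one, is $-1$ with probability at least $s_B(0)\ge\mu$. This leaves a slack of at least $1/2$, so (2) gives $\Pr(E)\ge a_0$.

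On $E$, the lead falls by at least $\mu jb/2\ge vj$ in the first $j$ batches, whereas $\ell$ falls by at most $vj$. Hence every history is lost, and
$$\bar D\le\ell(r-1)-2v(r-1)b\le-b-v(r-1)b\le-vrb .$$
Thus the martingale $G$ is non-negative at the stop, and is at least $vrb$ on $E$. Optional stopping proves Step 1.

*Step 2: a lost history with $r$ batches left has $F\le -W$.* Let $j=\lfloor\sqrt{r_0/r}\rfloor-1$. Since
$$\ell(r-1)-\ell(r)\ge\sqrt{r_0/r}-v\ge j,$$
the child is lost whenever $S\le j$. By Lemma 1(a), this has probability at least $\min\{1,a\pi_br_0/r\}$, whatever threshold the batch uses.

If this minimum is $1$, then $F\le-W$ by averaging the induction hypothesis. Otherwise, Step 1 and the non-negativity of $G$ at all children give
$$G\ge\frac{a\pi_br_0}{r}\cdot a_0vrb=3W,$$
which again means $F\le-W$. ∎

*Proof of Theorem 1.* Take $K_1=48/(aa_0v^3)$. Then $r_0\le v^2R/16$, so $\ell(R)\ge vR/2-W-b$. The hypothesis also gives $b\le J^{-1}\ln(N/W)$, and hence $W+b=o(R)$. For large $N$ we therefore have $\ell(R)\ge vR/3$, and the root is lost.

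Run the election from the root, with the stopping convention of Step 1. By (2), with probability at least $1-e^{-\mu vR/3}$, all partial sums of $\xi_i+\mu/2$ are at most $\ell(R)$. On this event every history is lost and
$$\bar D\le\ell(R)-2vN\le-vN.$$
This proves the bound on $\mathbb{WP}_A$.

By Doob's maximal inequality, with probability $1-o(1)$ we have $\Pr(\bar D>-vN\mid h)\le v/4$ at every history visited. At all these histories $F\le-vN/2$. Every threshold used is then at most $p(vN/2,v/2)$, which tends to $0$. ∎

The proof uses only the inequality $c(h)\le p(n,|F|/n)$. The theorem therefore also holds if voters measure the margin by $\mathbb E[|\bar D|\mid h]/n$.

## 4 Characterizing the Critical Batch Size

From now on the PPM is polynomial with $\beta<\alpha$. Put
$$\rho=1-\frac\beta\alpha\in(0,1),\qquad b^*=\frac1J\Big(\frac\beta\alpha\ln N-\frac12\ln\ln N\Big).$$

**Theorem 2.** For a contested issue with a polynomial PPM and $\beta<\alpha$, there is a constant $K_2$ such that:

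1. If $b\le b^*-K_2$, every sequence of equilibria is trivial.
2. If $b^*+K_2\le b\le N$, there is a non-trivial sequence of equilibria. It satisfies $|\mathbb E\bar D|=O(N^\rho)$ and $\mathbb E\bar V\ge(2s_B(0)-o(1))N$.

That is, up to constants, a close election is sustainable exactly when $B$'s chance of carrying one batch can be pushed below $N^{-\beta/\alpha}$. Note that $2s_B(0)$ is strictly larger than the core turnout $s(0)$.

**The optimistic equilibrium.** Let $\chi(y)=\min\{q,|y|^{-\alpha}\}$. The equilibrium condition reads $c(h)=\chi(F/n^\rho)$.

We choose thresholds backward. Given the later thresholds, let $F_z,n_z$ be the forecasts at $h$ if the current batch uses threshold $\chi(z)$. The map $z\mapsto F_z/n_z^\rho$ is continuous and bounded on $\mathbb R$, so it has a largest fixed point $y=y(h)$. We set $c(h)=\chi(y)$.

This defines an equilibrium, which we call *optimistic*. It has $y=F/n^\rho$ at every non-terminal history. By the intermediate value theorem,
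$$F_z\ge z\,n_z^\rho\quad\Longrightarrow\quad y\ge z.\tag{4}$$

Let $k=(c^\circ)^{-1/\alpha}$, so that $\chi(-k)=c^\circ$. Call a history *safe* if $x:=D+r\ge0$.

**Lemma 4.** There is $\varepsilon_0>0$ such that, if $N$ is large and $\pi_b\le\varepsilon_0N^{\rho-1}$, then the optimistic equilibrium has $F\ge-kn^\rho$ at every safe history.

*Proof.* The hypothesis forces $b\to\infty$. Write $\lambda=\lambda(c^\circ)$, $d=\Delta(c^\circ)$ and $\varepsilon=\min\{J,\lambda d/4\}$. By continuity, there is $k_1\in(0,k)$ such that $\mathbb E_ce^{-\lambda\xi}\le e^{-J+\varepsilon/2}$ for all $c\in\chi([k_1,k])$. For these $c$ and large $b$,
$$\mathbb E_ce^{-\lambda(S-1)}\le e^{-(J-\varepsilon)b}.\tag{5}$$

We prove by backward induction that every safe history satisfies
$$\text{(i)}\ \ F+kn^\rho\ge0,\qquad\qquad\text{(ii)}\ \ F+k_1n^\rho\ge-2t\,e^{-(J-\varepsilon)b-\lambda x}.$$
Both hold at safe terminal histories, where $F=D\ge0$.

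Consider a safe non-terminal history, and mark the quantities at a child with primes. Then $x'=x+S-1$, and every child has $F'\ge D-t\ge-2t$. The left-hand sides of (i) and (ii) are concave in $(F,n)$, so each is at least its average over the children.

For (i), let the current batch try $z=-k$, that is, the threshold $c^\circ$. There are three kinds of children.

- With probability at least $1/2$ we have $S\ge db/2+1$. Then $x'\ge db/2$, and $n'\ge db/2+s(0)(t-b)\ge a_1t$ with $a_1=\min\{d/2,s(0)\}$. By (ii) at the child,
$$F'+k(n')^\rho\ge(k-k_1)(a_1t)^\rho-2te^{-(J+\varepsilon)b}\ge(k-k_1)(a_1t)^\rho-2t\pi_b .$$
- Every other safe child has $F'+k(n')^\rho\ge0$, by (i).
- An unsafe child has $F'+k(n')^\rho\ge-2t$. It requires $S\le0$, which has probability at most $C_0\pi_b$.

Consequently
$$F_z+kn_z^\rho\ge\tfrac12(k-k_1)(a_1t)^\rho-2(1+C_0)\,t\pi_b .$$
Since $t\pi_b\le\varepsilon_0t^\rho$, this is non-negative for a small enough constant $\varepsilon_0$. By (4), $y\ge-k$, which is (i).

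For (ii), there is nothing to prove if $y\ge-k_1$. Otherwise $y\in[-k,-k_1)$, so (5) applies to the equilibrium threshold. Every child satisfies
$$F'+k_1(n')^\rho\ge-2te^{-\lambda x'}.$$
For safe children this follows from (ii), and for unsafe children from $F'\ge-2t$. Averaging and using (5) gives (ii). ∎

*Proof of Theorem 2.* For large $N$, the number $W=c_0^{-1/\alpha}N^\rho$ is a window. Substitution gives $e^{-Jb^*}/\sqrt{b^*}=\Theta(N^{\rho-1})$. Increasing $b$ by $K_2$ divides $e^{-Jb}/\sqrt b$ by at least $e^{JK_2}$. Hence, for a large constant $K_2$, Theorem 1 applies in case 1 and Lemma 4 applies in case 2.

In case 2 the root is safe, so Lemmas 2 and 4 give $-kN^\rho\le\mathbb E\bar D\le2W$. This rules out triviality. Finally, $\bar V$ equals $\bar D$ plus twice the number of votes for $B$, so $\mathbb E\bar V\ge2s_B(0)N-kN^\rho$. ∎

## 5 A Jury Theorem above the Critical Size

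A small expected margin does not identify the winner. We now do so for issues with one pivot point.

**Theorem 3.** In the setting of Theorem 2, suppose that $s_A,s_B$ are continuously differentiable, and that $\Delta$ has exactly one zero $c^*$ in $[0,q]$, with $\Delta'(c^*)>0$. If $b^*+K_2\le b\le N^{o(1)}$, then in the optimistic equilibrium:

1. $\mathbb{WP}_A\to1$.
2. The average of $|c(h)-c^*|$ over the $R$ batches tends to $0$ in probability. In particular, $\bar V/N\to s(c^*)$ in probability.

Thus the equilibrium that returns has the same limiting turnout as the non-trivial equilibria of [GM24]. We prove part 1 here and part 2 in the Appendix.

**Drift as a function of the forecast.** Let $\delta(y)=\Delta(\chi(y))$ and $y^*=(c^*)^{-1/\alpha}>k$. The function $\delta$ is positive on $[-k,y^*)$ and negative on $(y^*,\infty)$. It has a negative limit at infinity, and $\delta'(y^*)<0$.

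Hence there are $u_0\in(0,1)$, $a_2>0$ and a function $Y:[-u_0,u_0]\to[y^*/2,2y^*]$ with $Y'\ge a_2$ such that
$$\delta(y)+u\ \text{ has the same sign as }\ Y(u)-y\qquad(y\ge-k,\ |u|\le u_0).\tag{6}$$
By Lemma 4, (6) applies at every safe non-terminal history.

**Regular and early histories.** Put $\sigma=s(0)/2$, and call a history *regular* if $V+\sigma t\ge\sigma N$. The root is regular. Starting from any regular history, the core voters alone ensure that:

- $n\ge\sigma N$;
- $\bar V\ge\sigma N/2$, except with probability $e^{-\Omega(N)}$;
- all later histories are regular, except with probability at most $\sum_{j\ge1}e^{-2\sigma^2jb}=o(1)$.

The last two statements use Hoeffding's inequality. Define
$$\Lambda=\frac{y^*}2\Big(\frac{\sigma N}2\Big)^\rho,\qquad\theta=\frac{D-\Lambda}{t},\qquad\varepsilon_N=\frac{\ln N}{\sqrt{\Lambda/2}},$$
and call a history *early* if $t\ge\Lambda/2$. A constant drift of $-\theta$ would bring the expected final lead to $\Lambda$. The next lemma says that the actual drift is almost that large. All estimates below hold for large $N$, uniformly over histories.

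**Lemma 5.** At a regular, safe, early history with $|\theta|\le u_0/2$, the drift is at least $-\theta-2\varepsilon_N$.

*Proof.* Fix $u=\theta+\varepsilon_N$. Run the election from this history, stopping at the first non-terminal history with $y\le Y(u)$, or at the end. By convexity, $F-Y(u)n^\rho$ is a submartingale. It is always at most $N$, and it is non-positive if we stop before the end.

If we reach the end, then every drift was below $-u$, by (6). Outside an event of probability $N^{-\omega(1)}$, (1) and regularity then give
$$\bar D\le D-ut+\sqrt t\ln N\le\Lambda\le Y(u)\bar V^\rho .$$
So $F-Y(u)n^\rho\le1/N$ at the starting history. Hence $y\le Y(u)+1/N\le Y(u+\varepsilon_N)$, and (6) completes the proof. ∎

**Lemma 6.** Start from a regular early history with $\theta\ge-1/(2b)$. With probability $1-o(1)$, all histories up to and including the first non-early one are regular and have $\theta\ge-1/b$.

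*Proof.* Note that $\theta\ge-1/b$ implies safety. A batch at an early history leaves $t'=t-b\ge\Lambda/3$ voters, and changes $\theta$ by
$$\frac{S+b\theta}{t'}=\frac{b\,(\delta(y)+\theta)}{t'}+\frac{S-b\,\delta(y)}{t'} .$$
The last terms sum to a martingale whose squared weights total $\sum b/(t')^2=O(1/\Lambda)$. By (1), with probability $1-o(1)$ this martingale stays within $\pm\varepsilon_N$ and all histories are regular.

On this event, suppose that $\theta$ drops below $-1/b$. Take the maximal stretch of consecutive histories with $\theta\le0$ that ends at the first such drop. Either it begins at the start, or it follows a history with $\theta>0$ and so begins with $\theta\ge-3b/\Lambda$. In both cases it begins with $\theta\ge-1/(2b)$.

Lemma 5 applies at each step of the stretch. The total fall of $\theta$ is therefore at most
$$2\varepsilon_N\sum\frac b{t'}+2\varepsilon_N\le2\varepsilon_N(2+\ln N)=o(1/b),$$
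where we used $b\le N^{o(1)}$. This is a contradiction. ∎

*Proof of Theorem 3, part 1.* The root is regular and early, with $\theta=-\Lambda/N\ge-1/(2b)$. By Lemma 6, with probability $1-o(1)$ the first non-early history has
$$D\ge\Lambda-t/b\ge\Lambda-t>t .$$
Then $A$'s lead exceeds the number of remaining voters, and $A$ wins. ∎

## 6 An Example

Take the running example of [GM24]: $s_A(c)=0.1+c/2$, $s_B(c)=0.4$ and $p(n,m)=\min\{1,1/(m\sqrt n)\}$. Here 60% of the population prefers $A$, and the pivot point is $c^*=0.6$. We have $c^\circ=1$ and $J=\frac12\ln\frac{25}{24}$, so
$$b^*=\frac{\ln N-\ln\ln N}{\ln(25/24)}\approx24.5\,(\ln N-\ln\ln N).$$

| Batch size | Equilibrium | Limiting turnout | Limit of $\mathbb{WP}_A$ |
|---|---|---|---|
| $b\le b^*-K_2$ | every equilibrium | 50% | $0$ |
| $b^*+K_2\le b\le N^{o(1)}$ | optimistic | 80% | $1$ |
| $b=N$ | stable non-trivial equilibrium of [GM24] | 80% | $\approx0.952$ |

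These statements are asymptotic, and we have not optimized $K_2$.

## 7 Conclusion

High turnout that is stable in a simultaneous election can be impossible under a live tally. For contested issues and polynomial pivotality with $\beta<\alpha$, it becomes possible again once the count is withheld for about $\frac{\beta}{\alpha J}\ln N$ voters at a time.

The negative result covers all equilibria, whereas the positive results assert the existence of one. Both rely on a fixed voting order and on voters who respond to an expected margin, which gives rare landslides substantial weight. We leave open the critical size for $\beta\ge\alpha$, the winner when there are several pivot points, and the effect of letting voters choose when to vote.

## Appendix: Missing Proofs

### Proof of Lemma 1

Let $Q_w$ be the law of a sum of $b$ independent steps, each equal to $\pm1$ with probability $w$ apiece and to $0$ otherwise. Uniformly in $w\in[s_B(0)/2,1/2]$,
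$$Q_w(\{j-1,j\})=\Omega(b^{-1/2})\ \ \text{for }-1\le j\le\sqrt b,\qquad\max_jQ_w(\{j\})=O(b^{-1/2}).\tag{7}$$
To see this, condition on the number of non-zero steps, which is at least $wb$ except with probability at most $e^{-2w^2b}$. Then apply Stirling's formula to the resulting simple random walk, noting that one of $j-1,j$ has the right parity. For bounded $b$, the first probability is at least $w^b$.

If $\Delta(c)\ge0$, put $w=e^{J(c)}\sqrt{s_A(c)s_B(c)}\in[s_B(0),1/2]$. Comparing the probabilities of each ballot gives
$$\Pr\nolimits_c(S=j)=e^{-J(c)b+\lambda(c)j}\,Q_w(\{j\}).\tag{8}$$
Summing (8) over $j\le0$ at $c=c^\circ$ and using (7) proves (b).

For (a), we may assume $j<b$, since otherwise the probability is $1$. Note that $\lambda(c)$ is bounded above, because $s_B(0)>0$. There are three cases.

*Case 1: $\Delta(c)\ge0$ and $J(c)\ge J/2$.* By compactness, $\lambda(c)$ is also bounded away from zero. Let $i=\min\{j,\lfloor\sqrt b\rfloor\}$, so that $(i+2)^2\ge j+2$. By (7) and (8),
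$$\Pr\nolimits_c(S\le j)=\Omega\big(\pi_be^{\lambda(c)(i-1)}\big)=\Omega\big(\pi_b(i+2)^4\big)=\Omega\big(\pi_b(j+2)^2\big).$$

*Case 2: $\Delta(c)\ge0$ and $J(c)<J/2$.* By (7) and (8),
$$\Pr\nolimits_c(S\le-1)=\Omega(e^{Jb/2}\pi_b)=\Omega\big((b+1)^2\pi_b\big),$$
which suffices because $j+2\le b+1$.

*Case 3: $\Delta(c)<0$.* Then $S$ is stochastically dominated by $Q_{s(c)/2}$. Hence $\Pr_c(S\le-1)=\Omega(b^{-1/2})=\Omega((b+1)^2\pi_b)$. ∎

### Proof of Theorem 3, part 2

Fix a small $\eta>0$, and put $t_\eta=2\eta N/u_0$ and $\zeta=\eta\ln(1/\eta)$. Constants in $O(\cdot)$ do not depend on $\eta$. The terms $o(\cdot)$ and $e^{-\Omega(N)}$ may depend on $\eta$, but are uniform over histories. Call a history *high* if it is regular, $t\ge t_\eta$, and $\eta N/2\le D\le\eta N$.

**Step 1.** *If $D\ge\eta N/3$, then $F\ge Y(\eta/4)\,\mathbb E[\bar V^\rho\mid h]-1$.*

The martingale $Z=F-Y(\eta/4)\,\mathbb E[\bar V^\rho\mid h]$ has absolute value $O(N)$. Stop it at the first history that is terminal, or has $D<\eta N/13$, or has $y\ge Y(\eta/4)$.

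Before the stop, histories are safe and have drift above $-\eta/4$, by (6). So by (1), the lead at the stop is at least $\eta N/13$, except with probability $e^{-\Omega(N)}$. In that case $F\ge Y(\eta/4)n^\rho$ at the stop; at a terminal history this holds because $\eta N/13\ge2y^*N^\rho$. Jensen's inequality then gives $Z\ge0$ there, and optional stopping proves the step.

**Step 2.** *Start at the root or at a high history. Suppose that all batches, except possibly the first, follow the optimistic equilibrium, and that the drift at every high history visited is at most $-\eta/8$. Then with probability $1-o(1)$, the thresholds $c_i$ used by the remaining voters satisfy $\sum_i|c_i-c^*|=O(\zeta N)$.*

Let $\tau$ be the first history with $t<t_\eta$. After the first batch, the history is early and has $\theta\ge-1/(2b)$, and it is regular with probability $1-o(1)$. By Lemma 6, we may assume that all histories up to $\tau$ are regular and have $\theta\ge-1/b$.

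We may also assume that $D\le\eta N$ up to $\tau$. Indeed, a first violation is preceded by a maximal stretch of high histories, over which the lead rises despite a drift of at most $-\eta/8$. By (1), this happens for a stretch beginning at the start with probability at most $\sum_{j\ge1}2e^{-\eta^2jb/128}=o(1)$. A later stretch begins at a lead below $\eta N/2+b$. It requires a martingale fluctuation of at least $\eta N/3$, which has probability $e^{-\Omega(N)}$.

Before $\tau$ we now have $-1/b\le\theta\le\eta N/t\le u_0/2$. By Lemma 5, each of these batches after the first has drift at least $-\eta N/t-2\varepsilon_N$. The negative parts of the voters' drifts before $\tau$ therefore sum to $O(\zeta N)$.

By (1), with probability $1-o(1)$ the drifts themselves sum to the change in the lead plus $o(N)$, which is at most $\eta N+o(N)$. Hence their absolute values sum to $O(\zeta N)$. Finally, $|c-c^*|=O(|\Delta(c)|)$ on $[0,q]$, and only $O(\eta N)$ voters remain after $\tau$. This proves the step.

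**Step 3.** *For small $\eta$ and large $N$, every high history has $y\ge Y(\eta/8)$, and hence drift at most $-\eta/8$.*

We use backward induction. At a high history, let the current batch try $z=Y(\eta/8)$, which gives drift exactly $-\eta/8$. Step 2 applies by the induction hypothesis. Since $s$ is Lipschitz, the analogue of (1) for the indicators $|\xi_i|$ gives
$$\bar V=V+s(c^*)t+O(\zeta N)$$
with probability $1-o(1)$. As $n_z\ge\sigma N$, it follows that $\operatorname{Var}(\bar V)/n_z^2=O(\zeta^2)+o(1)$.

Taylor's formula with integral remainder gives $w^\rho\ge1+\rho(w-1)-(w-1)^2$ for all $w\ge0$. Taking $w=\bar V/n_z$, we obtain
$$\mathbb E\bar V^\rho\ge n_z^\rho\big(1-O(\zeta^2)-o(1)\big).$$
Every child has lead at least $\eta N/3$, so averaging Step 1 over the children yields
$$F_z/n_z^\rho\ge Y(\eta/4)-O(\zeta^2)-o(1)\ge z+a_2\eta/8-O(\zeta^2)-o(1).$$
Since $\zeta^2/\eta\to0$ as $\eta\to0$, the right-hand side is at least $z$ for small $\eta$ and large $N$. By (4), $y\ge z$.

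By Step 3, Step 2 applies to the optimistic equilibrium from the root. As $\eta$ can be arbitrarily small, $N^{-1}\sum_i|c_i-c^*|\to0$ in probability. The turnout limit follows as in Step 3. ∎
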